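# A Sharp Characterisation of the Cost of Debiasing Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimum estimation is the task of turning unbiased stochastic gradients of a strongly convex function into an estimate of its minimiser whose bias $\delta$ is far below its standard deviation $\varepsilon$. The best known general method uses $O(\varepsilon^{-2}\log^2(1/\delta))$ gradients in expectation. In this paper, we determine the optimal cost up to constant factors when every query carries fresh noise. For fixed small $\varepsilon$, it is of order 1) $\log^2(1/\delta)$ without a continuity condition on the Hessian, 2) $(\log\log(1/\delta))^2$ with a Lipschitz Hessian or any finite number of further bounded derivatives, and 3) $(\log^*(1/\delta))^2$ for infinitely smooth objectives of Gevrey type. The upper bounds are dimension-free, and the lower bounds hold in one dimension with Gaussian noise. We also prove that an **exactly unbiased** estimator with finite variance and finite expected cost does not exist, even for real-analytic objectives arbitrarily close to a quadratic. Finally, we show that the minimax error for estimating the mean minimiser of a task distribution from $n$ gradients is of order $\log n/\sqrt n$, $\log\log n/\sqrt n$ and $\log^* n/\sqrt n$ in the three cases.

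## 1 Introduction

Many learning methods call a stochastic optimiser as a subroutine and then average its outputs. Parallel training averages the models returned by independent workers [22]. Meta-learning with biased regularisation aims at the mean of the task minimisers [5]. Stochastic proximal methods [1] and contextual bilevel methods [13] feed an estimated inner solution to an outer loop. Averaging reduces the variance of the subroutine but leaves its bias unchanged, so the bias eventually limits all of these methods.

The subroutine has access to unbiased gradients of a strongly convex function $F$ with minimiser $x^\star$. It makes a random number $N$ of queries and returns a point $T$. Its design problem is

$$
\text{minimise } \mathbb E N\qquad\text{s.t.}\qquad \|\mathbb ET-x^\star\|\le\delta,\quad \mathbb E\|T-\mathbb ET\|^2\le\varepsilon^2, \tag{1}
$$

in the worst case over a class of objectives. Asi et al. [1] achieve $\mathbb EN=O(\varepsilon^{-2}\log^2(1/\delta))$ by multilevel Monte Carlo. Their result leaves open whether the logarithms are necessary, whether smoothness removes them, and whether $\delta=0$ is possible at finite cost.

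In this paper, we answer all three questions. The squared logarithm is necessary in general. A Lipschitz Hessian reduces it to a squared double logarithm. Even real analyticity does not make the bias free to remove.

The rest of the paper starts from a framework in which debiasing proceeds through a sequence of accuracy scales. Within it, we prove that **1)** the value of (1) is $\Theta(k^2/\varepsilon^2)$, where $k$ is an explicit count of the scales between $\varepsilon$ and $\delta$, for every modulus of continuity of the Hessian and for higher-order classes; **2)** exact unbiasedness is impossible even if cost and variance need only be finite for each objective separately; and **3)** the same count governs multi-task mean estimation, where no constraint is placed on the bias.

## 2 Related Work

Randomised debiasing was introduced by McLeish [17] and Rhee and Glynn [20], and is closely related to multilevel Monte Carlo [8]. Blanchet and Glynn [2] and Blanchet, Glynn and Pei [3] applied it to empirical minimisers. The closest work to ours is that of Asi et al. [1], who gave non-asymptotic guarantees using only a gradient oracle. We go beyond it in three respects: (1) we prove a matching lower bound; (2) we give cheaper estimators for smoother objectives in the same oracle model; (3) we show that these are also optimal.

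**Bias of stochastic optimisers.** Zhang, Duchi and Wainwright [22] showed that, under higher smoothness, the bias of stochastic gradient descent (SGD) is of smaller order than its standard deviation. Lemma 4.4 is a version of this fact for a general modulus. Kahalé [14] constructed unbiased estimators for least squares.

**Limits of unbiased estimation.** For fixed sample sizes, obstructions to unbiasedness go back to Rosenblatt [21]; see also [6, 7, 11, 16]. Those results do not cover an algorithm that chooses its query points and its stopping time, which is how multilevel methods reduce bias. Our lower bound uses a Bayesian covariance argument in the style of the van Trees inequality [9]. Its new ingredient is an information bound that holds across many scales at once.

**Populations of tasks.** Polyanskiy and Wu [19] relate bias-variance trade-offs to minimax estimation of linear functionals of a mixture. Lee and Valiant [15] prove lower bounds for adaptively sampled coins by bounding the information gained per sample. Theorem 4.9 follows the same general pattern.

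**Algorithmic ingredients.** Doubly exponential schedules are familiar from learning with few switches [4]. For Gevrey objectives, we use a branching representation of polynomial nonlinearities, as in [10], and the confidence boosting of Nemirovski and Yudin [18].

## 3 A Unified Framework for Optimum Estimation

An *instance* consists of an objective on $\mathbb R^d$ and a gradient oracle. An *estimator* is a randomised algorithm that knows $d$ and the parameters of the class, chooses its queries adaptively, and decides when to stop. We write $\mathcal N(\varepsilon,\delta)$ for the value of (1) over a class containing instances of every dimension.

The following proposition converts a sequence of ordinary estimators into one with small bias.

**Proposition 3.1 (Multilevel estimator).** *Let $A\ge1$ and $1\le n_0\le\dots\le n_K$. Suppose that the estimator $Y_l$ has expected cost at most $An_l$, and that*

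$$
\mathbb E\|Y_l-x^\star\|^2\le A/n_l\quad(l\le K),\qquad \|\mathbb EY_l-x^\star\|^2\le A/n_{l+1}\quad(l<K).
$$

*Then there is an estimator with mean $\mathbb EY_K$, variance at most $1/n_0$, and expected cost at most $21A^2(K+1)^2n_0$.*

The proof is in Appendix B. The construction compares one run of $Y_l$ with the average of many independent runs of $Y_{l-1}$. This lets each level jump to the scale set by the *bias* of the previous level. Table 1 shows the resulting costs, all of which we prove optimal. Here $\log^*$ is the iterated logarithm.

**Table 1.** Four typical classes, for fixed small $\varepsilon$ and $\delta\to0$.

| Objective | Bias of our $n$-query run | Bound from [1] | Optimal cost |
|---|---|---|---|
| Bounded Hessian | $O(n^{-1/2})$ | $O(\log^2\frac1\delta)$ | $\Theta(\log^2\frac1\delta)$ |
| $\theta$-Hölder Hessian, $0<\theta\le1$ | $O(n^{-(1+\theta)/2})$ | $O(\log^2\frac1\delta)$ | $\Theta((\log\log\frac1\delta)^2)$ |
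| Any fixed higher order | $O(n^{-1})$ | $O(\log^2\frac1\delta)$ | $\Theta((\log\log\frac1\delta)^2)$ |
| Gevrey | $\exp(-n^{c})$ | $O(\log^2\frac1\delta)$ | $\Theta((\log^*\frac1\delta)^2)$ |

**Remark.** We normalise the strong convexity parameter and the noise variance to one. For parameters $\mu$ and $\sigma^2$, all statements apply with distances measured in units of $\sigma/\mu$.

## 4 Theoretical Analysis of Optimum Estimators

This section first bounds the bias of a single run and then bounds what any algorithm can learn about a multi-scale objective. We work under three assumptions.

**Assumption 4.1 (Curvature).** $F$ is twice continuously differentiable, $I\preceq\nabla^2F\preceq\kappa I$ with $\kappa\ge2$, and $\|x^\star\|\le R$ with $R>0$.

**Assumption 4.2 (Fresh noise).** Given the past, the answer $g$ to a query $x$ has a law depending only on $x$, with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le1$.

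**Assumption 4.3 (Smoothness).** One of the following holds, with derivatives measured in operator norm. Each case comes with a *scale map* $\Lambda$.

- **(a)** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|)$ for $x\ne y$, where $\omega>0$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Set $\Lambda(t)=\frac t2\min\{1,\omega(t)\}$.
- **(b)** $\|\nabla^{j+1}F\|\le B$ for $2\le j\le p$, where $B>0$ and $2\le p<\infty$. Set $\Lambda(t)=t^2$.
- **(c)** $\|\nabla^{j+1}F\|\le B^j(j!)^\gamma$ for all $j\ge2$, where $B>0$ and $\gamma>1$. Set $\Lambda(t)=e^{-1/t}$.

Case (a) with $\omega\equiv\kappa$ adds nothing to Assumption 4.1, and case (c) is the Gevrey class. In all cases, $\Lambda$ is nondecreasing and $\Lambda(t)\le t/2$ on $(0,1/2]$. Writing $\Lambda^j$ for the $j$-fold composition, define the number of scales

$$
k(\varepsilon,\delta)=\min\{j\ge1:\Lambda^j(\varepsilon)\le\delta\}.
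$$

Appendix A discusses the scope of these assumptions.

### 4.1 The Bias of a Single Run

Consider SGD started from $x_{i_0}=0$, where $i_0=\lceil2\kappa\rceil$, with updates $x_{i+1}=x_i-\frac2{i+1}g_i$.

**Lemma 4.4 (Bias of SGD).** *Under Assumptions 4.1 and 4.2, $\mathbb E\|x_n-x^\star\|^2\le3/n$ for all large $n$. If Assumption 4.3(a) also holds, then for all large $n$,*

$$
\|\mathbb Ex_n-x^\star\|\le8n^{-1/2}\omega(n^{-1/2}).
$$

*The thresholds on $n$ depend only on the class parameters.*

*Proof.* See Appendix C.1.

The bias arises because a nonlinear gradient is evaluated at a noisy iterate. For Gevrey objectives, we remove almost all of it by expanding the gradient and using an independent estimate in each argument of each multilinear term.

**Lemma 4.5 (Stretched-exponential bias).** *Under Assumptions 4.1, 4.2 and 4.3(c), there are $A,c>0$ such that, for all large $n$, some estimator has expected cost at most $An$, mean squared error at most $A/n$, and bias at most $\exp(-n^c)$. The constants and the threshold depend only on $\kappa,R,B,\gamma$.*

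*Proof.* See Appendix C.2.

### 4.2 The Multi-scale Information Bound

Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix positive scales $\alpha_1,\dots,\alpha_K$ with $\alpha_{l+1}\le\alpha_l/4$. For $s\in\{\pm1\}^K$, put $z_l=\sum_{j\le l}s_j\alpha_j$ and define

$$
f_s(x)=s_1\alpha_1+\sum_{l=2}^Ks_l\alpha_l\,b\!\left(\frac{x-z_{l-1}}{\alpha_{l-1}}\right),\qquad F_s'(x)=\tfrac32\big(x-f_s(x)\big). \tag{2}
$$

The oracle returns $F_s'(x)$ plus independent standard Gaussian noise.

Let $I_1=\mathbb R$ and $I_l=(z_{l-1}-\alpha_{l-1},z_{l-1}+\alpha_{l-1})$. The $l$-th term of $f_s$ vanishes outside $I_l$, and $I_l$ depends only on $s_{<l}$. The two possible choices of $I_{l+1}$ are disjoint, and both lie in the part of $I_l$ where the $l$-th term equals $s_l\alpha_l$. The point $z_K$ lies in that part for every $l$, so $F_s'(z_K)=0$.

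Now take $s$ uniform and define

$$
\varphi(s)=\sum_{l=1}^K\frac{s_l}{\alpha_l},\qquad\text{so that}\qquad \mathbb E\varphi=0,\quad \mathbb E[\varphi z_K]=K,\quad |\varphi|\le\frac4{3\alpha_K}. \tag{3}
$$

**Lemma 4.6 (Multi-scale information).** *For every adaptive algorithm with $\mathbb EN<\infty$, its transcript $\mathcal H$ satisfies*

$$
\mathbb E\Big[\big(\mathbb E[\varphi\mid\mathcal H]\big)^2\Big]\le2^{11}\,\mathbb EN.
$$

*Proof.* See Appendix C.3.

The constant in Lemma 4.6 does not depend on $K$. Reweighting the prior by $1+\tau\varphi$ shifts the mean of every increment $s_l\alpha_l$ by $\tau$, and hence shifts the mean minimiser by $K\tau$. A query nevertheless detects a shift of only $O(\tau)$. Informally, the coarse signs are already known, while the fine signs can be observed only in intervals that the algorithm has not yet located.

### 4.3 Theoretical Bias-Variance-Cost Analysis

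Combining the preceding results gives the value of (1).

**Theorem 4.7 (Optimal cost of debiasing).** *For each class defined by Assumptions 4.1–4.3, there are $\varepsilon_0,c,C>0$ such that, for all $0<\delta\le\varepsilon\le\varepsilon_0$,*

$$
c\,\frac{k(\varepsilon,\delta)^2}{\varepsilon^2}\le\mathcal N(\varepsilon,\delta)\le C\,\frac{k(\varepsilon,\delta)^2}{\varepsilon^2}.
$$

*In case (a), the constants $c$ and $C$ are universal. The lower bound already holds for $d=1$ with additive Gaussian noise.*

*Proof.* See Appendix D.1.

Since $k(\varepsilon,\delta)\to\infty$ as $\delta\to0$, no unbiased estimator has uniformly bounded cost and variance. The next theorem removes the uniformity and allows still smoother objectives.

Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on $\{|\operatorname{Im}z|<1\}$ that are real on $\mathbb R$, with the supremum norm. For $h\in\mathcal B$, put $F_h'(x)=\frac32x-h(x)$. If $\|h\|\le1/2$, Cauchy's estimate gives $1\le F_h''\le2$.

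**Theorem 4.8 (No exactly unbiased estimator).** *Fix $\beta\in(0,1/2]$ and let the noise be standard Gaussian. Suppose that an estimator halts almost surely and is unbiased for every $F_h$ with $\|h\|<\beta$. Then the set of such $h$ for which both its variance and its expected cost are finite is meagre. In particular, at least one of them is infinite for a dense set of $h$ in this ball.*

*Proof.* See Appendix D.2.

We finally consider a problem with no bias constraint. Instances of a common dimension are drawn independently from an unknown distribution $\Pi$ on the class. At each step, a learner queries either a new instance or one that it has queried before. Its target is $\mathbb E_\Pi x^\star$. Let $\mathcal R_n$ be the minimax root mean squared error among learners that make at most $n$ queries in expectation under every $\Pi$.

**Theorem 4.9 (Mean minimiser of a task distribution).** *For each class defined by Assumptions 4.1–4.3, as $n\to\infty$,*

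$$
\mathcal R_n=\Theta\!\left(\frac{k(\varepsilon_0,n^{-1/2})}{\sqrt n}\right),
$$

*with constants depending only on the class parameters.*

*Proof.* See Appendix D.3.

Three observations follow from Theorem 4.9: 1) the rate is $\log n/\sqrt n$ for bounded Hessians, $\log\log n/\sqrt n$ for Lipschitz Hessians, and $\log^*n/\sqrt n$ for Gevrey objectives; 2) the single-task rate $1/\sqrt n$ is unattainable in every one of these classes; 3) debiasing each task separately is optimal, even among learners that share information across tasks.

### 4.4 Understanding Existing Debiasing Methods

**Multilevel SGD.** Asi et al. [1] allow a nonsmooth $\mu$-strongly convex objective on a closed convex domain, with stochastic subgradients satisfying $\mathbb E\|g\|^2\le G^2$. For $\delta\le\varepsilon\le cG/\mu$, their Theorem 1 gives expected cost $O\big((G/\mu\varepsilon)^2\log^2(G/\mu\delta)\big)$.

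**Corollary 4.10 (Nonsmooth objectives).** *In this setting, for a universal $c>0$ and all $0<\delta\le\varepsilon\le cG/\mu$, the optimal expected cost is $\Theta\big((G/\mu\varepsilon)^2(1+\log(\varepsilon/\delta))^2\big)$.*

*Proof.* See Appendix D.4.

Their estimator is therefore optimal up to constants whenever $\delta\le\mu\varepsilon^2/G$.

**Sample reuse.** The exactly unbiased estimators of [2, 3] minimise the empirical loss on a sample and on its two halves. They evaluate the same sample at several points, which lets the leading noise terms cancel. Theorem 4.8 shows that their smoothness conditions cannot suffice once this access is replaced by fresh gradients.

## 5 Conclusion

We determined the cost of reducing the bias of a stochastic optimiser that uses fresh gradients. Our results are that **1)** the optimal cost is the usual $\varepsilon^{-2}$ multiplied by the square of the number of scales between $\varepsilon$ and $\delta$, **2)** exact unbiasedness is impossible at finite cost and variance even for analytic objectives, and **3)** the same number of scales appears in the minimax rate for the mean minimiser of a task distribution.

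# Supplementary Material

Appendix A describes the limits of our setting. Appendices B, C and D prove the proposition, lemmas and theorems in that order. Appendix E records three standard tools.

## A Scope of the Assumptions

The lower bounds rely on Assumption 4.2 and do not apply to algorithms that can evaluate one sample at several points. The upper bounds control expected cost and second moments only. The threshold $\varepsilon_0$ depends on the class, and we do not optimise it or the constants in cases (b) and (c). For real-analytic objectives, we prove impossibility at $\delta=0$ but do not give a matching rate as $\delta\to0$.

## B Proof of Proposition in Section 3

For $l\ge1$, let $\bar Y_{l-1}$ be the average of $\lceil n_l/n_{l-1}\rceil$ independent copies of $Y_{l-1}$. Its variance and squared bias are each at most $A/n_l$. Hence $\Delta_l=Y_l-\bar Y_{l-1}$ satisfies $\mathbb E\|\Delta_l\|^2\le6A/n_l$ and has expected cost at most $3An_l$.

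Draw $\chi_l\sim\mathrm{Bernoulli}(n_0/n_l)$, compute $\Delta_l$ only when $\chi_l=1$, and set

$$
Z=Y_0+\sum_{l=1}^K\frac{n_l}{n_0}\chi_l\Delta_l,
$$

with all ingredients independent. The means telescope, so $\mathbb EZ=\mathbb EY_K$. The variance is at most $6A(K+1)/n_0$, and the expected cost is at most $3A(K+1)n_0$. Averaging $\lceil6A(K+1)\rceil\le7A(K+1)$ independent copies of $Z$ proves Proposition 3.1. ∎

## C Proofs of Lemmas in Section 4

### C.1 Proof of Lemma 4.4

Write $e_i=x_i-x^\star$, $\eta_i=2/(i+1)$, $w_i=i(i-1)$ and $\Gamma=w_{i_0}R$. Since $\eta_i\le1/\kappa$, an exact gradient step is a $(1-\eta_i)$-contraction. Also, $w_{i+1}(1-\eta_i)=w_i$ and $w_{i+1}\eta_i=2i$. Therefore

$$
w_{i+1}^2\mathbb E\|e_{i+1}\|^2\le w_i^2\mathbb E\|e_i\|^2+4i^2.
$$

Summing gives $\mathbb E\|e_i\|^2\le\rho_i^2:=\Gamma^2/w_i^2+2/i$, which proves the first claim.

Let $H=\nabla^2F(x^\star)$ and $t=n^{-1/2}$. The conditions on $\omega$ imply $\omega(r)\le\omega(t)(1+r/t)$ for all $r>0$. Integrating the Hessian along a segment, we obtain

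$$
\mathbb E\|\nabla F(x_i)-He_i\|\le\omega(t)\big(\rho_i+\rho_i^2/t\big).
$$

Now $\mathbb Ee_{i+1}=(I-\eta_iH)\mathbb Ee_i-\eta_i\mathbb E[\nabla F(x_i)-He_i]$. Multiplying by $w_{i+1}$ and summing gives

$$
w_n\|\mathbb Ee_n\|\le\Gamma+\omega(t)\sum_{i=i_0}^{n-1}2i\big(\rho_i+\sqrt n\,\rho_i^2\big)
=\Gamma+\left(\tfrac{4\sqrt2}3+4+o(1)\right)n^{3/2}\omega(t).
$$

Finally, $\omega(t)\ge t\omega(1)$, so $\Gamma/w_n=O(t^4)=o(t\omega(t))$. Since $4\sqrt2/3+4<8$, the second claim follows. ∎

### C.2 Proof of Lemma 4.5

All constants in this proof depend only on $\kappa,R,B,\gamma$. Take a sufficiently large integer $m$ and put

$$
h=m^{-2\gamma-1},\qquad W=4m^2/h,\qquad q=\lceil W^5\rceil,\qquad \eta=1/\kappa.
$$

Until Step 4, fix a centre $x$ with $\|x\|\le R$. Let $H_j=\nabla^{j+1}F(x)/j!$, viewed as a symmetric vector-valued $j$-linear map. In particular, $H_0=\nabla F(x)$.

**Step 1: estimating the Taylor coefficients.** Let $1\le j\le m$. By Markov's polynomial inequality, $|P^{(j)}(0)|\le(2m)^{2j}\sup_{[-1,1]}|P|$ for every polynomial of degree at most $2m$. By finite-dimensional duality, there is a finitely supported signed measure $\nu_j$ on $[-1,1]$ with total variation $\|\nu_j\|\le(2m)^{2j}$ such that $\int P\,d\nu_j=P^{(j)}(0)$ for these polynomials.

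Given unit vectors $v_1,\dots,v_j$, draw independent uniform signs $\zeta_i$ and let $w=j^{-1}\sum_i\zeta_iv_i$. Draw $\lambda\sim|\nu_j|/\|\nu_j\|$, obtain an answer $g$ at $x+h\lambda w$, and form

$$
Z=\frac{j^j\|\nu_j\|}{(j!)^2h^j}\,\zeta_1\cdots\zeta_j\,\operatorname{sign}(\nu_j(\{\lambda\}))\,g.
$$

Since $j^j\le(j!)^2$, the scalar multiplying $g$ has absolute value at most $W^j$. Thus $\mathbb E\|Z\|^2\le C_0W^{2j}$, where $C_0=1+\kappa^2(2R+1)^2$.

The polarisation identity states that

$$
\mathbb E\big[\zeta_1\cdots\zeta_jH_j[w,\dots,w]\big]=j!\,j^{-j}H_j[v_1,\dots,v_j].
$$

Hence the degree-$2m$ Taylor polynomial of $\nabla F$ contributes exactly $H_j[v_1,\dots,v_j]$ to $\mathbb EZ$. The remainder contributes at most

$$
W^m\big(Bh(3m)^{\gamma-1}\big)^{2m+1}\le(C/m)^m\le e^{-m}.
$$

Let $\hat H_j(v_1,\dots,v_j)$ be the average of $q$ independent copies of $Z$. For general vectors, normalise them first and multiply the result by $\prod_i\|v_i\|$; return zero if any of them is zero. Let $\hat H_0$ be the average of $q$ answers at $x$.

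**Step 2: a branching estimator.** Define

$$
\hat P_1(v)=v-\eta\hat H_1(v),\qquad \hat P_j=-\eta\hat H_j\quad(j\ne1).
$$

Generate a Galton–Watson tree with offspring probabilities $p_1=1-\eta$, $p_j=\eta4^{-j}$ for $2\le j\le m$, and $p_0=1-\sum_{j\ge1}p_j\ge\eta/2$. Its mean offspring number is at most $1-\eta/2$, so its expected size is at most $2\kappa$.

Evaluate the tree from the leaves upwards, using fresh randomness at each vertex. A vertex whose children have values $U_1,\dots,U_j$ receives the value $\hat P_j(U_1,\dots,U_j)/p_j$. Let $U$ be the value of the root.

Call $x$ *good* if $\|x-x^\star\|^2\le108/q$, and suppose for this step that it is good. Let $a_j^2$ be the supremum of $\mathbb E\|\hat P_j\|^2$ over unit arguments. Step 1 gives

$$
a_1^2\le(1-\eta+e^{-m})^2+C_0W^2/q.
$$

Together with $\|\nabla F(x)\|\le\kappa\|x-x^\star\|$ and the second moment bound in Step 1, this yields, for large $m$,

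$$
a_0^2/p_0\le C_1/q,\qquad a_1^2/p_1\le1-\eta/2,\qquad a_j^2/p_j\le C_0(4W^2)^j\quad(j\ge2).
$$

Let $S_r=\mathbb E[\|U\|^2\mathbf 1\{\text{height}<r\}]$, so $S_0=0$. Independence of the subtrees implies

$$
S_{r+1}\le C_1/q+(1-\eta/2)S_r+C_0\sum_{j=2}^m(4W^2S_r)^j.
$$

Put $\bar S=4C_1/(\eta q)$. If $S_r\le\bar S$, the last term is at most $\eta\bar S/4$ for large $m$, because $W^4/q\to0$. Induction and monotone convergence give $\mathbb E\|U\|^2\le\bar S$.

Write $u=\mathbb EU$. The children of the root are independent copies of $U$, so multilinearity and Step 1 give

$$
u=u-\eta\sum_{j=0}^mH_j[u,\dots,u]+e,\qquad \|e\|\le\eta e^{-m}\sum_{j\ge1}\bar S^{j/2}\le\eta e^{-m}.
$$

The sum of the $H_j$ terms is the degree-$m$ Taylor approximation of $\nabla F(x+u)$. Its error is at most $(B\sqrt{\bar S}(m+1)^{\gamma-1})^{m+1}\le e^{-m}$. By strong convexity,

$$
\|x+u-x^\star\|\le\|\nabla F(x+u)\|\le2e^{-m}. \tag{4}
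$$

**Step 3: truncation.** Let $U'=U$ if the tree has at most $m$ vertices, and $U'=0$ otherwise. Exploring the tree one vertex at a time shows that

$$
\Pr(\text{size}>m)\le\Pr(J_1+\dots+J_m\ge m),
$$

where the $J_i$ are independent offspring numbers. We have $\mathbb EJ_i\le1-\eta/2$ and $\mathbb E2^{J_i}\le3$, uniformly in $m$. Chernoff's inequality therefore bounds this probability by $e^{-cm}$. By (4) and Cauchy–Schwarz, for every good $x$,

$$
\mathbb E\|U'\|^2\le\bar S,\qquad \|x+\mathbb EU'-x^\star\|\le e^{-c_1m}. \tag{5}
$$

For an arbitrary centre with $\|x\|\le R$, we still have $a_j^2/p_j^2\le C(16W^2)^j$ for all $j\ge0$. Condition on a tree with at most $m$ vertices and multiply these bounds over its vertices. Their offspring numbers sum to less than $m$, so

$$
\mathbb E\|U'\|^2\le(16CW^2)^m\le e^{m^2}. \tag{6}
$$

**Step 4: choosing the centre.** Run the SGD of Lemma 4.4 independently $m^3$ times with $n=q$. Each output is within $\rho=\sqrt{12/q}$ of $x^\star$ with probability at least $3/4$.

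Select an output whose $2\rho$-ball contains more than half of the outputs, or any output if none exists. Project it onto the ball of radius $R$ to obtain $x$. By Hoeffding's inequality, with probability at least $1-e^{-m^3/8}$ more than half of the outputs are within $\rho$ of $x^\star$. In that case $\|x-x^\star\|\le3\rho$, so $x$ is good.

Return $x$ plus the average of $m^3$ conditionally independent copies of $U'$. By (6), centres that are not good contribute $O(e^{m^2-m^3/8})$ to both the mean squared error and the bias. With (5), the mean squared error is $O(1/(m^3q))$ and the bias is at most $e^{-c_2m}$. The expected cost is at most $(1+2\kappa)m^3q$.

Finally, $m^3q=\Theta(m^{10\gamma+18})$. Taking the least $m$ with $m^3q\ge n$ proves the lemma. ∎

### C.3 Proof of Lemma 4.6

For real $n\ge0$, let $\mathcal H_n$ consist of the algorithm's random seed and its first $\lfloor n\rfloor\wedge N$ queries $x_t$ and answers. Put $\mathcal H_\infty=\mathcal H$. Define

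$$
V_l(n)=\mathbb E\,\#\{t\le n\wedge N:x_t\in I_l\},\qquad m_l(n)=\mathbb E[s_l\mid s_{<l},\mathcal H_n].
$$

**Step 1: learning a sign requires visits to its interval.** Deleting the terms of index at least $l$ in (2) gives an oracle that depends only on $s_{<l}$. Its mean equals $F_s'$ outside $I_l$, and differs from it by at most $\frac32\cdot\frac43\alpha_l=2\alpha_l$ inside $I_l$.

Conditional mutual information is at most the average KL divergence to any reference law that depends only on the conditioning variable. Using the truncated oracle as the reference, Lemma E.1 gives

$$
\mathrm I(s_l;\mathcal H_n\mid s_{<l})\le \mathrm I(s;\mathcal H_n\mid s_{<l})\le2\alpha_l^2V_l(n).
$$

By Pinsker's inequality, the left side is at least $\frac12\mathbb Em_l(n)^2$. Hence

$$
\mathbb Em_l(n)^2\le4\alpha_l^2V_l(n). \tag{7}
$$

**Step 2: early visits to deep intervals are rare.** Fix $l<K$. Among the first $n\wedge N$ queries, let $X$ count those in $I_l$. Let $X_+$ and $X_-$ count those in the two possible choices of $I_{l+1}$. These counts are determined by $(s_{<l},\mathcal H_n)$, and $X_++X_-\le X\le n$. By Cauchy–Schwarz and (7),

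$$
\begin{aligned}
V_{l+1}(n)&=\mathbb E\left[\frac{1+m_l(n)}2X_++\frac{1-m_l(n)}2X_-\right]\\
&\le\tfrac12V_l(n)+\tfrac12\sqrt{\mathbb Em_l(n)^2\cdot nV_l(n)}\\
&\le\left(\tfrac12+\alpha_l\sqrt n\right)V_l(n).
\end{aligned}
$$

Set $n_0=0$, $n_i=1/(16\alpha_i^2)$ for $1\le i\le K$, and $n_{K+1}=\infty$. Put $D_i=V_i(n_i)$ for $1\le i\le K$, and $D_0=0$. The preceding inequality gives

$$
V_l(n_i)\le(3/4)^{l-i}D_i\qquad(1\le i\le l\le K). \tag{8}
$$

Splitting the visits counted by $D_i$ at time $n_{i-1}$ gives

$$
D_i\le\tfrac34D_{i-1}+\mathbb E\,\#\{t:n_{i-1}<t\le n_i\wedge N\}.
$$

Summing over $i$, we obtain

$$
\sum_{i=1}^KD_i\le4\,\mathbb EN. \tag{9}
$$

**Step 3: combining the scales.** Let $M_l(n)=\mathbb E[s_l\mid\mathcal H_n]/\alpha_l$ and $\Delta_{l,i}=M_l(n_i)-M_l(n_{i-1})$. Each $M_l$ is a bounded martingale starting at zero. Increments over disjoint time intervals are orthogonal, so

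$$
\mathbb E\big[(\mathbb E[\varphi\mid\mathcal H])^2\big]=\sum_{i=1}^{K+1}\mathbb E\Big(\sum_{l=1}^K\Delta_{l,i}\Big)^2. \tag{10}
$$

*Terms with $l<i$.* These increments vanish if $N\le n_{i-1}$, and otherwise have absolute value at most $2/\alpha_l$. Thus, for $i\ge2$,

$$
\Big|\sum_{l<i}\Delta_{l,i}\Big|\le\tfrac{32}3\sqrt{n_{i-1}}\,\mathbf 1\{N>n_{i-1}\}.
$$

Since $n_{i+1}\ge16n_i$, the squares of these bounds sum to at most $(32/3)^2(16/15)N\le122N$.

*Terms with $l\ge i$.* Orthogonality, Jensen's inequality, (7) and (8) give

$$
\|\Delta_{l,i}\|_{L^2}\le\|M_l(n_i)\|_{L^2}\le\frac{\|m_l(n_i)\|_{L^2}}{\alpha_l}\le2(3/4)^{(l-i)/2}\sqrt{D_i}.
$$

Their sum over $l\ge i$ has $L^2$ norm at most $15\sqrt{D_i}$. By (9), the squared norms sum over $i$ to at most $900\,\mathbb EN$.

Substituting both estimates into (10) gives $2(122+900)\mathbb EN\le2^{11}\mathbb EN$. ∎

## D Proofs of Theorems in Section 4

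### D.1 Proof of Theorem 4.7

Take $\varepsilon_0\le\min\{1,R\}/6$ small enough for the lemmas and the small-$t$ comparisons below to apply.

**Upper bound, case (a).** Write $k=k(\varepsilon,\delta)$, $t_l=\Lambda^l(\varepsilon)$ and $n_l=\lceil t_l^{-2}\rceil$. Let $Y_l$ be the SGD output $x_{n_l}$. The two bounds of Lemma 4.4 give

$$
\|\mathbb EY_l-x^\star\|\le t_l\min\{\sqrt3,8\omega(t_l)\}\le16t_{l+1}.
$$

Apply Proposition 3.1 with $A=512$ and $K=k+3$. The resulting bias is at most $16t_{k+4}\le t_k\le\delta$. The variance is at most $\varepsilon^2$, and the expected cost is $O(k^2/\varepsilon^2)$ with a universal constant.

**Upper bound, case (b).** This class is contained in case (a) with $\omega(t)=Bt$. Two iterations of that scale map send $t$ to at most $B^3t^4/8$, which is at most $t^2$ for small $t$. The bound follows from case (a).

**Upper bound, case (c).** With $c$ from Lemma 4.5, put $t_0=\varepsilon$, $t_{l+1}=\exp(-t_l^{-2c})$ and $n_l=\lceil t_l^{-2}\rceil$. The estimator of that lemma with parameter $n_l$ has bias at most $t_{l+1}$. For small $\varepsilon_0$, the sequence decreases and $t_{l+2}\le e^{-1/t_l}$. Apply Proposition 3.1 with $K=2k(\varepsilon,\delta)$.

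**Lower bound: admissible scales.** Take $b$ from Lemma E.3, with $\gamma'=2$ in cases (a) and (b), and $\gamma'=(1+\gamma)/2$ in case (c). The derivatives of positive order of the $l$-th term in (2) vanish outside $I_l$ and, for $l<K$, inside $I_{l+1}$. At most one term therefore contributes at any point, and

$$
\|f_s^{(j)}\|_\infty\le\|b^{(j)}\|_\infty\max_{2\le l\le K}\alpha_l\alpha_{l-1}^{-j}\qquad(j\ge1). \tag{11}
$$

Let $c_0=\min\{1/4,1/(3\|b'\|_\infty)\}$. If $\alpha_{l+1}\le c_0\alpha_l$ for every $l$, then $1\le F_s''\le2$ and the minimiser is $z_K$. We set $\alpha_{l+1}=\Psi(\alpha_l)$, where the nondecreasing map $\Psi(t)\le c_0t$ is chosen as follows.

*Case (a).* Take $\Psi(t)=c_1t\min\{1,\omega(t)\}$ with a small universal $c_1$. Between two points at distance $r$, the first derivative of the $l$-th term changes by at most

$$
C\frac{\alpha_l}{\alpha_{l-1}}\min\left\{1,\frac r{\alpha_{l-1}}\right\}
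\le Cc_1\omega(\alpha_{l-1})\min\left\{1,\frac r{\alpha_{l-1}}\right\}\le Cc_1\omega(r).
$$

At most two terms contribute to this change, so Assumption 4.3(a) holds.

*Case (b).* Take $\Psi(t)=c_1t^p$ on $(0,1]$. For sufficiently small $c_1$, depending on $p$ and $B$, Assumption 4.3(b) follows from (11).

*Case (c).* Put $\nu=(\gamma-1)/2$ and take

$$
\Psi(t)=\min\left\{c_0t,\ \tfrac23\exp\!\big(-\nu(C_b/(Bt))^{1/\nu}\big)\right\}.
$$

Assumption 4.3(c) follows from (11), Lemma E.3 and the inequality $y^j/(j!)^\nu\le\exp(\nu y^{1/\nu})$.

In each case, there is an integer $a$ such that $\Lambda^a(t)\le\Psi(t)$ for $t\le\varepsilon_0$. In case (a), any $a$ with $2^{-a}\le c_1$ works, so $a$ is universal. In case (b), use $\Lambda^a(t)=t^{2^a}$. In case (c), take $a=2$.

Set $\alpha_1=4\varepsilon$, and let $K\ge1$ be the last index with $\alpha_K\ge4\delta$. Then $|z_K|\le16\varepsilon/3\le R$, so every $F_s$ belongs to the class. By monotonicity, $\Lambda^{aK}(\varepsilon)\le\Psi(\alpha_K)<4\delta$. Consequently,

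$$
k(\varepsilon,\delta)\le aK+2\le(a+2)K. \tag{12}
$$

**Lower bound: the covariance argument.** Let $T$ satisfy the constraints in (1) and have finite expected cost. For uniform $s$, (3) gives

$$
\mathbb E[\varphi T]\ge K-\frac{4\delta}{3\alpha_K}\ge\frac{2K}3.
$$

Also, $\mathbb ET^2\le\varepsilon^2+(16\varepsilon/3+\delta)^2\le42\varepsilon^2$. Since $T$ is determined by the transcript, Lemma 4.6 and Cauchy–Schwarz imply

$$
\left(\frac{2K}3\right)^2\le\Big(\mathbb E\big[T\,\mathbb E[\varphi\mid\mathcal H]\big]\Big)^2\le42\cdot2^{11}\varepsilon^2\,\mathbb EN.
$$

The worst-case expected cost is at least this average cost. Inequality (12) completes the proof. ∎

### D.2 Proof of Theorem 4.8

Let $P_h$ be the law of the transcript under $F_h$, and let $x_h^\star$ be the minimiser. By Lemma E.1, these laws have positive densities with respect to a common measure, and the densities are pointwise continuous in $h$. Fatou's lemma shows that

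$$
S_m=\{h:\|h\|<\beta,\ \mathbb E_h[T^2+N]\le m\}
$$

is relatively closed for every integer $m\ge1$. It suffices to prove that $S_m$ has empty interior.

Suppose that it contains an open ball $O$, and fix $h\in O$. For $r>0$, the function $\psi_r(x)=\exp(-(x-x_h^\star)^2/r^2)$ belongs to $\mathcal B$. For sufficiently small $|a|$, we have $h+a\psi_r\in O$. Unbiasedness and Lemmas E.1 and E.2 then give

$$
(x_{h+a\psi_r}^\star-x_h^\star)^2\le2ma^2\,\mathbb E_h\sum_{t\le N}\psi_r(x_t)^2.
$$

By the implicit function theorem, the derivative of $x_{h+a\psi_r}^\star$ at $a=0$ is $1/F_h''(x_h^\star)\ge1/2$. Divide by $a^2$ and let $a\to0$. Then let $r\to0$, using $\mathbb E_hN<\infty$ for dominated convergence. This gives

$$
\mathbb E_h\,\#\{t\le N:x_t=x_h^\star\}\ge\frac1{8m}.
$$

Fix $h_0\in O$. Since the laws $P_h$ are mutually absolutely continuous, every point $x_h^\star$ with $h\in O$ is queried with positive probability under the single law $P_{h_0}$. Only countably many points can have this property. However, adding a small constant $\theta$ to $h_0$ gives a minimiser that is strictly increasing in $\theta$, and hence gives uncountably many such points.

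This contradiction shows that $\bigcup_mS_m$ is meagre. Baire's theorem shows that its complement is dense. ∎

### D.3 Proof of Theorem 4.9

Write $k_n=k(\varepsilon_0,n^{-1/2})$, and note that $k_n=O(\log n)$.

**Upper bound.** The estimator of Theorem 4.7 with $\varepsilon=\varepsilon_0$ and $\delta=n^{-1/2}$ has expected cost at most $Ck_n^2$. Apply it to $\lfloor n/(Ck_n^2)\rfloor$ independent tasks and average the outputs. Each output has variance at most $\varepsilon_0^2+(R+1)^2$, including the randomness of its task. The average has bias at most $n^{-1/2}$, so its mean squared error is $O(k_n^2/n)$.

**Lower bound.** Use the family from Appendix D.1 with the same $\varepsilon$ and $\delta$. Then $K=\Omega(k_n)$ and $\alpha_K\ge4n^{-1/2}$.

Let $\Pi_0$ be uniform on this family. Let $\Pi_1$ have density $1+\tau\varphi$ with respect to $\Pi_0$, where $\tau=2^{-7}n^{-1/2}$. By (3), $|\tau\varphi|\le1/2$, so $\Pi_1$ is a probability distribution. The two mean minimisers are $0$ and $\tau K$.

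Let $P_0$ and $P_1$ be the corresponding laws of the learner's transcript. For task $i$, let $N_i$ be its number of queries and let $\ell_i(s)$ be the product of the Gaussian densities of its answers under $F_s$. Independence of the tasks gives

$$
\frac{dP_1}{dP_0}=\prod_i(1+\tau M^{(i)}),\qquad M^{(i)}=\frac{\sum_s\varphi(s)\ell_i(s)}{\sum_s\ell_i(s)}.
$$

An unqueried task has $M^{(i)}=0$.

Under $P_0$, regard all other tasks and their noise as part of the random seed of an algorithm that interacts only with task $i$. For this algorithm, $M^{(i)}$ is exactly the conditional expectation in Lemma 4.6. Thus $\mathbb E_0M^{(i)}=0$ and $\mathbb E_0(M^{(i)})^2\le2^{11}\mathbb E_0N_i$.

Using $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, we obtain

$$
\mathrm{KL}(P_0\|P_1)\le2^{11}\tau^2\sum_i\mathbb E_0N_i\le\frac18.
$$

The exchange of sum and expectation is valid because the $i$-th logarithm is bounded in absolute value by $\mathbf 1\{N_i\ge1\}$.

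Pinsker's inequality gives $\mathrm{TV}(P_0,P_1)\le1/4$. Under at least one of the two distributions, the learner's error is therefore at least $\tau K/2$ with probability at least $3/8$. This proves $\mathcal R_n=\Omega(k_n/\sqrt n)$. ∎

### D.4 Proof of Corollary 4.10

Lemma 1 of [1] provides an algorithm that uses at most $n$ queries and has mean squared error at most $32G^2/(\mu^2n)$. Rescale so that $G=\mu=1$. Proposition 3.1, with $n_l=4^l\lceil\varepsilon^{-2}\rceil$, $A=128$ and $K=\lceil\log_2(6\varepsilon/\delta)\rceil$, gives the upper bound.

For the lower bound, use Appendix D.1 with $\kappa=2$, $R=1$ and $\omega\equiv2$. That argument requires only $\varepsilon\le1/6$, and $k(\varepsilon,\delta)=\Theta(1+\log(\varepsilon/\delta))$. On the domain $[-1,1]$, the instances satisfy $|F_s'|\le3$, so their oracle has second moment at most $10$. Rescaling to general $G$ and $\mu$ completes the proof. ∎

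## E Supporting Lemmas

**Lemma E.1 (Gaussian transcripts).** *Suppose that the answers are $g_t=u(x_t)+\xi_t$, with independent standard Gaussian $\xi_t$. If the algorithm halts almost surely, its transcript has density proportional to*

$$
\prod_{t\le N}\exp\big(-(g_t-u(x_t))^2/2\big)
$$

*with respect to a $\sigma$-finite measure, where neither the measure nor the proportionality factor depends on $u$. If the algorithm also halts almost surely under $v$, the difference $u-v$ is bounded, and $\mathbb E_uN<\infty$, then*

$$
\mathrm{KL}(P_u\|P_v)=\tfrac12\mathbb E_u\sum_{t\le N}\big(u(x_t)-v(x_t)\big)^2.
$$

*Proof.* Queries and stopping decisions are functions of the seed and the previous answers. On transcripts with $N=n$, use the product of the seed law and $(2\pi)^{-n/2}$ times Lebesgue measure on $\mathbb R^n$. This gives the density. With $d_t=u(x_t)-v(x_t)$, the log-likelihood ratio under $P_u$ is $\sum_{t\le N}(d_t\xi_t+d_t^2/2)$. The first sum has mean zero by optional stopping. ∎

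**Lemma E.2 (Change of mean).** *If $T$ has finite second moments under $P$ and $Q$, then*

$$
(\mathbb E_PT-\mathbb E_QT)^2\le2(\mathbb E_PT^2+\mathbb E_QT^2)\,\mathrm{KL}(P\|Q).
$$

*Proof.* For densities $p$ and $q$, write $p-q=(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)$. Apply Cauchy–Schwarz and the inequality $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. ∎

**Lemma E.3 (Gevrey cut-off; see [12, §1.3]).** *For every $\gamma'>1$, there is a smooth $b:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and satisfies $\|b^{(j)}\|_\infty\le C_b^j(j!)^{\gamma'}$ for all $j\ge1$.*

*Proof.* Choose $C_b$ so that the numbers $a_i=i^{-\gamma'}/C_b$ sum to $1/4$. Convolve the indicator of $[-\frac34,\frac34]$ with the uniform probability densities on $[-a_i,a_i]$ for all $i\ge1$. The resulting function has the required plateau and support. The distributional derivative of the $i$-th density has total variation $1/a_i$. Placing one derivative on each of the first $j$ densities gives $\|b^{(j)}\|_\infty\le(a_1\cdots a_j)^{-1}$, as claimed. ∎
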